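# The Critical Index of the Hyper-parameter Estimators Linking EB and SURE

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhang, Chen and Mu linked the empirical Bayes (EB) estimator and Stein's unbiased risk estimator (SURE) through an index $\alpha\in[1,2]$. In their simulations an intermediate index beat both, and they left open why this happens and how to choose the index. We answer both questions when the scale of a fixed kernel is tuned, the noise is white Gaussian with known variance, and the regression is severely ill-conditioned: its eigenvalues decay geometrically, and each degree of freedom multiplies the variance by about $e^q$. There is a sharp critical index $\alpha_c$, the root of $1/(\alpha-1)-\log(\alpha/(\alpha-1))=2q$. For infinite model order, the mean squared error (MSE) of the impulse response is infinite above $\alpha_c$, and we find its exact exponent below $\alpha_c$. If $q>(1-\log 2)/2$, then for every nonzero system smoother than the kernel, every index in $(1,\alpha_c)$ beats EB by a power of the sample size, while SURE has infinite MSE. We also give bounds for finite model orders, and compute $q$ for the TC kernel with an ideal band-limited input.

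**Index Terms—** Linear system identification, kernel-based regularization, hyper-parameter estimation, empirical Bayes, SURE, ill-conditioning.

## I. Introduction

Kernel-based regularization methods estimate an impulse response by penalized least squares, with prior knowledge encoded in a kernel [3], [4]. Their accuracy depends on how the hyper-parameters of the kernel are estimated. For a fixed model order, SURE is asymptotically optimal and EB in general is not [6]. However, EB is more reliable when the regression matrix is ill-conditioned [5], [7].

Zhang, Chen and Mu [1] proposed a family of estimators with EB at $\alpha=1$ and SURE at $\alpha=2$; see also [2]. Their simulations favor an interior index, which is close to 1 for a band-limited input. They conclude [1] with two problems: to support this finding theoretically, and to choose $\alpha$. Asymptotics at a fixed model order distinguish such estimators only in a second-order term of the MSE [8].

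Several related results are known. For spline smoothing, the same criteria belong to the two-parameter class of Kou and Efron [9], whose efficiency is studied in [10]. When the eigenvalues decay polynomially, marginal likelihood undersmooths smooth signals [11], [12], and SURE is order optimal [13]. Outliers of risk-based tuning in ill-posed problems are documented in [14]. Rules designed for severely ill-posed problems are given in [17], [18]. Our treatment of overfitting builds on the random walk view of order selection in [15], [16]. To our knowledge, it has not been shown that an interior index improves on both end points in rate, nor which index should be used.

In this paper, we study the tuning of the kernel scale under severe ill-conditioning. The index turns out to have two effects. It is the highest smoothness that the criterion can exploit, and it sets the price $\alpha/(\alpha-1)$ of one degree of freedom. We determine both effects sharply. For a system of smoothness $\gamma$ and $\alpha\ne\alpha_c$, the estimator attains the minimax exponent exactly when
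$$\gamma\le\alpha<\alpha_c .$$
The upper limit depends only on the input and the kernel, so it gives a rule for choosing the index. For regular systems with $\gamma>1$, the indices in this window also share the asymptotic optimality of SURE for output prediction.

Section II introduces the model. Section III gives the finite sample and asymptotic properties and the choice of the index. Section IV treats band-limited inputs, and Section V concludes. The proofs are in the Appendix.

## II. Regularized Linear System Identification

### A. Regularized Least Squares

Consider the regression
$$Y=\Phi\theta_0+V,\qquad \theta_0=[g_1^0,g_2^0,\dots]^T,$$
of order $p\le\infty$. For $p=\infty$, we have $\theta_0\in\ell^2$, and matrices are bounded operators. Write $\Phi^T\Phi=n\Sigma$, where $n\ge2$ is the sample size or, more generally, the input energy.

**Assumption 1:** The noise $V$ is white Gaussian with known variance, normalized to 1. The matrix $\Phi$ is deterministic and injective. The kernel is $K=\eta K_1/n$ with $\eta\ge0$, where $K_1$ is fixed, positive definite and of finite trace.

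The factor $1/n$ only rescales the hyper-parameter. With $Q=\Phi K\Phi^T+I$, the regularized least squares estimator is $\hat\theta(\eta)=K\Phi^TQ^{-1}Y$.

Let $d_1\ge d_2\ge\dots>0$ and $\varphi_i$ be the eigenvalues and orthonormal eigenvectors of $K_1^{1/2}\Sigma K_1^{1/2}$. Put
$$e_i=d_i^{-1/2}K_1^{1/2}\varphi_i,\qquad x_i=e_i^T\Sigma\theta_0,\qquad z_i=n^{-1/2}(\Phi e_i)^TY .$$
The vectors $\Sigma^{1/2}e_i$ form an orthonormal basis. Hence $z_i=\sqrt n\,x_i+\varepsilon_i$ with independent standard normal $\varepsilon_i$, and
$$\hat\theta(\eta)=\frac1{\sqrt n}\sum_i a_i(\eta)z_ie_i,\qquad b_i(\eta)=\frac1{1+\eta d_i},\qquad a_i=1-b_i. \tag{1}$$

### B. Hyper-parameter Estimation

The criterion of [1] is
$$Y^TQ^{-\alpha}Y+\frac{\alpha}{\alpha-1}\mathrm{Tr}(I-Q^{1-\alpha}),$$
where the second term means $\log\det Q$ at $\alpha=1$. We allow a multiplier $\kappa\ge1$ on this term, as in the scaled EB and SURE criteria of [8]. The family of [1] is the case $\kappa=1$. Subtracting the value at $\eta=0$ gives
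$$\mathscr C(\eta)=T(\eta)-\sum_i\big(1-b_i(\eta)^\alpha\big)z_i^2,\qquad T(\eta)=\frac{\kappa\alpha}{\alpha-1}\sum_i\big(1-b_i(\eta)^{\alpha-1}\big), \tag{2}$$
with $T=-\kappa\sum_i\log b_i$ at $\alpha=1$. Expressions (1) and (2) are also well defined for $p=\infty$.

Let $\hat\eta$ be the smallest global minimizer of (2), and let $\hat\theta_\alpha=\hat\theta(\hat\eta)$. We study
$$\mathcal R_m(\alpha)=E\|\hat\theta_\alpha-\theta_0\|^{2m},\qquad m>0,$$
where $\theta_0$ is fixed and the norm is Euclidean. The case $m=1$ is the MSE of the impulse response. The case $m=1/2$ determines the expected fit used in [1].

### C. Ill-conditioning and Smoothness

Put $h_i=\|e_i\|^2$ and $H_k=\sum_{i\le k}h_i$. Then $H_k/n$ is the variance of least squares on the $k$ best excited directions.

**Assumption 2:** There are $0<q\le r$ and a nondecreasing function $\rho(k)=o(k)$ such that, for all $k\le p$,
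$$|\log d_k+rk|\le\rho(k),\qquad|\log H_k-qk|\le\rho(k). \tag{3}$$

For finite $p$, the content of this assumption is that our constants depend on the design only through $r$, $q$ and $\rho$. Set $s=q/r\in(0,1]$, and define
$$\Theta_\nu(L)=\Big\{\theta_0:\sum_ie^{\nu ri}x_i^2\le L\Big\},\qquad \gamma=\sup\Big\{\nu:\sum_ie^{\nu ri}x_i^2<\infty\Big\}.$$
For $p=\infty$, we call $\gamma$ the smoothness of $\theta_0$. A draw from the Gaussian prior with covariance $K_1$ has $\gamma=1$, so $\gamma>1$ means that the system is smoother than the kernel. If $\theta_0\in\Theta_\nu(L)$ with $\nu>s$, then $\sum_ix_ie_i$ converges absolutely, and it equals $\theta_0$ because $\Sigma$ is injective.

## III. The Critical Index

Define
$$P=\frac{\kappa\alpha}{\alpha-1},\qquad J=J(P)=\frac{P-1-\log P}{2},$$
with $J=\infty$ at $\alpha=1$. For $\kappa=1$, $J$ decreases from $\infty$ to 0 as $\alpha$ runs over $(1,\infty)$. The *critical index* $\alpha_c$ is the unique solution of
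$$\frac12\Big(\frac1{\alpha_c-1}-\log\frac{\alpha_c}{\alpha_c-1}\Big)=q. \tag{4}$$
It lies in $(1,2)$ exactly when $q>(1-\log2)/2$.

TABLE I. Solutions of (4).

| $q$ | 0.153 | 0.271 | 0.451 | 0.933 | 1.604 | 3.801 |
|---|---|---|---|---|---|---|
| $\alpha_c$ | 2 | 1.7 | 1.5 | 1.3 | 1.2 | 1.1 |

### A. Finite Sample Properties

**Theorem 1:** Suppose that Assumptions 1 and 2 hold with $p\le\infty$. Let $\alpha\in[1,2]$, $m,\epsilon>0$, $\nu>s$ and $\theta_0\in\Theta_\nu(L)$, and put $\beta=\min(\alpha,\nu)$. The following hold with positive constants $C,c$ that depend only on $\alpha,\kappa,m,\epsilon,\nu,L,r,q,\rho$.

1) *Robustness.* If $J>mq$, then
$$\mathcal R_m(\alpha)\le Cn^{-m(1-s/\beta)+\epsilon}.$$
If in addition $\alpha>1$ and $\rho$ is bounded, then
$$\mathcal R_m(\alpha)\le C\Big(\frac{\log n}{n}\Big)^{m(1-s/\beta)}. \tag{5}$$

2) *Saturation.* If $\nu\ge\alpha$, $x_i\ne0$ for some $i$, and $p\ge(2/r)\log n$, then
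$$\mathcal R_m(\alpha)\ge n^{-m(1-s/\alpha)-\epsilon}$$
for $n\ge n_0$. Here $n_0$ depends only on the parameters above, $i$ and $|x_i|$.

3) *Blow-up.* If $J<mq$ and $C\log n\le p<\infty$, then
$$\mathcal R_m(\alpha)\ge cn^{-m}e^{(mq-J-\epsilon)p}.$$
If $J<mq$ and $p=\infty$, then $\mathcal R_m(\alpha)=\infty$ for every $n$.

**Remark 1:** For $p=\infty$, no estimator can improve on the MSE exponent $1-s/\nu$ uniformly over $\Theta_\nu(L)$. Indeed, let $k=\log n/(\nu r)$ and let $\delta>0$ be small. For large $n$, (3) gives $j\in((1-2\delta)k,(1-\delta)k]$ with $h_j\ge e^{q(1-2\delta)k}$. The systems $\pm n^{-1/2}e_j$ belong to $\Theta_\nu(L)$, and distinguishing them means testing $\mathcal N(1,1)$ against $\mathcal N(-1,1)$. Every estimator therefore has MSE at least $ch_j/n$ at one of them. Logarithmic factors such as the one in (5) are a known cost of adaptation in exponentially ill-posed problems [17].

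**Example 1:** Take a finite impulse response model of odd order $p$, the ridge kernel $K_1=I$, and a $p$-periodic input observed over whole periods. Then $\Sigma$ is circulant. Choose a low-pass input for which its eigenvalue at harmonic $j$, $|j|<p/2$, is $e^{-2r|j|}$. Assumption 2 holds with $q=r$ and bounded $\rho$, uniformly in $p$.

Let $\kappa=1$, $r>(1-\log2)/2$, $p\ge C\log n$, and $\theta_0\in\Theta_2(L)$ with $x_1$ bounded away from zero. For large $n$, the MSE of EB is at least $n^{-\epsilon}$, and the MSE of SURE is at least $cn^{-1}e^{cp}$. Every $\alpha\in(1,\alpha_c)$ has MSE at most $C(\log n/n)^{1-1/\alpha}$.

### B. Asymptotic Properties

We now take $p=\infty$ and keep $\Sigma$, $K_1$ and $\theta_0$ fixed.

**Theorem 2:** Suppose that Assumptions 1 and 2 hold, $p=\infty$, $\theta_0\ne0$ and $\gamma>s$. Let $\alpha\in[1,2]$.

1) For every $n$,
$$\lim_{t\to\infty}\frac{\log\Pr(\|\hat\theta_\alpha-\theta_0\|^2>t)}{\log t}=-\frac Jq. \tag{6}$$

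2) If $J>mq$, then
$$\limsup_{n\to\infty}\frac{\log\mathcal R_m(\alpha)}{m\log n}=-\Big(1-\frac{s}{\min(\alpha,\gamma)}\Big), \tag{7}$$
and the limit exists if $\alpha\le\gamma$. The inequality "$\ge$" in (7) holds for every value of $J$.

Thus the error has a power tail for every $\alpha>1$, and the tail becomes heavier as $\alpha$ increases. This is consistent with the band-limited experiment of [1], where the mean fits deteriorate toward $\alpha=2$ while the medians change little.

Next, consider the output MSE, which SURE is designed to minimize. Call $\theta_0$ *regular* if $\gamma\ge2$, or if $k^{-1}\log\sum_{i\ge k}x_i^2\to-\gamma r$.

**Theorem 3:** Suppose that Assumption 1 and the first inequality of (3) hold with $p=\infty$. Let $\theta_0\ne0$ be regular with $\gamma>1$. Then, for every $\alpha\in[1,2]$,
$$\lim_{n\to\infty}\frac{E\|\Phi(\hat\theta_\alpha-\theta_0)\|^2}{\inf_{\eta\ge0}E\|\Phi(\hat\theta(\eta)-\theta_0)\|^2}=\frac{\min(2,\gamma)}{\min(\alpha,\gamma)}. \tag{8}$$

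### C. Choice of the Index

Theorems 1–3 and Remark 1 give the following answer to the two problems of [1].

**Corollary 1:** Suppose that the conditions of Theorem 2 hold, $\kappa=1$, and $q>(1-\log2)/2$.

1) If $\gamma>1$, every $\alpha\in(1,\alpha_c)$ is superior to both EB and SURE:
$$\frac{\mathcal R_1(\alpha)}{\mathcal R_1(1)}\le n^{-s(1-1/\min(\alpha,\gamma))+o(1)},\qquad \mathcal R_1(2)=\infty .$$

2) For every such $\theta_0$ with $\gamma>s$, the best MSE exponent over all fixed $\alpha\in[1,2]$ is approached as $\alpha\uparrow\alpha_c$.

3) An index $\alpha\ne\alpha_c$ attains the minimax exponent $1-s/\gamma$ if and only if $\gamma\le\alpha<\alpha_c$. If $\theta_0$ is also regular and $\gamma>1$, such an index makes the ratio (8) equal to 1.

The resulting rule is to take $\alpha$ slightly below the root of (4). It requires neither the output data nor knowledge of the system. If $q<(1-\log2)/2$, then $\alpha=2$ gives the best exponent. To optimize the exponent for the expected fit, replace $q$ by $q/2$ in (4).

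**Remark 2:** When $\alpha_c<\gamma\le2$, no fixed member of the family of [1] attains the minimax exponent. The obstacle is that a single index controls both saturation and $P$. It is removed by taking $\alpha=2$ and any $\kappa$ with $J(2\kappa)>q$. By Theorem 2, this choice attains the minimax exponent for all $\gamma\in(s,2]$.

## IV. Band-limited Inputs

We now verify Assumption 2 for an idealization of the band-limited experiment of [1]. Let $p=\infty$, and take the tuned-correlated (TC) kernel $[K_1]_{ij}=\lambda^{\max(i,j)}$ with fixed $\lambda\in(0,1)$. Identify $\theta$ with the function $\theta(z)=\sum_kg_kz^{k-1}$, and suppose that
$$\theta^T\Sigma\theta=\int_{-\omega_0}^{\omega_0}|\theta(e^{\mathrm i\omega})|^2S(\omega)\,d\omega,\qquad0<\omega_0<\pi, \tag{9}$$
where $S$ is even and lies between two positive constants. This is exact for a finite-energy input with energy spectrum proportional to $nS$ on the band, when the whole output is observed.

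Let $\Gamma=\{e^{\mathrm i\omega}:|\omega|\le\omega_0\}$ and $R=\lambda^{-1/2}$. The Green function of the disc $|z|<R$ is
$$g_R(z,w)=\log\frac{|R^2-z\bar w|}{R|z-w|}.$$
Let $\mathcal E$ be the minimum of $\iint g_R\,d\mu\,d\mu$ over probability measures on $\Gamma$. Let $\mu_*$ be the minimizer, and put $U(z)=\int g_R(z,w)\,d\mu_*(w)$. The function $U$ is continuous on the closed disc, equals $\mathcal E$ on $\Gamma$, vanishes on $|z|=R$, and is harmonic elsewhere in the disc [19, Sec. II.5].

**Theorem 4:** For the TC kernel and the input (9), Assumption 2 holds with
$$r=2\mathcal E,\qquad q=2\Big(\mathcal E-\min_{|z|=1}U(z)\Big).$$
Moreover,
$$q\ge\frac{2(1-\lambda)}{1-\omega_0/\pi}\log\frac1{\sin(\omega_0/2)}. \tag{10}$$
Every system with $|g_k^0|\le C\varrho^k$ for some $\varrho<\sqrt\lambda$ has $\gamma>1$.

For the band $\omega_0=0.6\pi$ used in [1], (10) gives $q\ge1.059(1-\lambda)$. This exceeds $(1-\log2)/2$ whenever $\lambda\le0.85$. In that case, for every nonzero system with the decay stated in Theorem 4, SURE has infinite MSE and every $\alpha\in(1,\alpha_c)$ beats EB by a power of $n$.

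## V. Conclusion

For scale tuning under geometric ill-conditioning, the index of the EB–SURE family has a sharp threshold that depends only on the input and the kernel. When the threshold is below 2, an index just under it improves on both EB and SURE by an unbounded factor for nonzero systems smoother than the kernel.

We have not determined whether the MSE is finite at $\alpha=\alpha_c$. The results also do not cover joint tuning of the scale and the decay rate, as in the simulations of [1], or an estimated noise variance.

## Appendix

### A. Preliminary Estimates

A term $o(k)$ is bounded by a function of $k$ that depends only on the parameters listed in Theorem 1. In Appendices A and B, all such terms are $O(1)$ when $\rho$ is bounded and $\alpha>1$. Since the classes are nested, we may assume $s<\nu\le2$.

Put $\eta_k=e^{rk}$. By (3),
$$b_i(\eta_k)\le e^{-r(k-i)+\rho(k)}\quad(i\le k),\qquad a_i(\eta_k)\le e^{-r(i-k)+\rho(i)}\quad(i>k). \tag{11}$$
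Summing these bounds, truncated at 1, gives for every fixed $t>0$
$$\sum_i\big|1-b_i(\eta_k)^t-\mathbf 1\{i\le k\}\big|=o(k). \tag{12}$$
For $\alpha>1$, it follows that $T(\eta_k)=P\min(k,p)+o(k)$.

For $\alpha=1$, we have $dT/d\log\eta=\kappa\sum_ia_i$. Hence $T(\eta_k)=O(k^2)$, and the increments $T(\eta_k)-T(\eta_{k-1})$ tend to infinity with $k\le p$. Consequently, for every $\alpha\in[1,2]$,
$$T(\eta_{l-1})-T(\eta_k)\ge P(l-k)-o(l),\qquad k<l\le p. \tag{13}$$
When $\alpha=1$, $P$ stands here and below for an arbitrarily large fixed number, and $J=J(P)$.

Define
$$A_k=\sum_{i\le k}b_i(\eta_k)|x_i|\sqrt{h_i}+\sum_{i>k}|x_i|\sqrt{h_i},$$
$$B_k=n\sum_ib_i(\eta_k)^\alpha x_i^2,\qquad N(\eta)=\sum_ia_i(\eta)|\varepsilon_i|\sqrt{h_i}.$$
Since $h_i\le H_i$ and $0<(\nu r-q)/2<r$, (3) and (11) yield
$$A_k^2\le e^{-(\beta r-q)k+o(k)},\qquad B_k\le ne^{-\beta rk+o(k)},\qquad\|N(\eta_k)\|_{L^u}\le e^{qk/2+o(k)} \tag{14}$$
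for every fixed $u\ge1$. The second bound uses $b_i^\alpha\le b_i^\beta$, and the third uses Minkowski's inequality. For finite $p$, we also have $\|N(\infty)\|_{L^u}\le e^{qp/2+o(p)}$.

For $\eta\le\eta'$, let
$$G(\eta,\eta')=\sum_i\big(b_i(\eta)^\alpha-b_i(\eta')^\alpha\big)z_i^2 .$$
This quantity increases when the interval $[\eta,\eta']$ is enlarged, and
$$\mathscr C(\eta')-\mathscr C(\eta)=T(\eta')-T(\eta)-G(\eta,\eta'). \tag{15}$$

**Lemma 1:** For $\eta\le\eta'$,
$$\sum_i\big(b_i(\eta)-b_i(\eta')\big)^2z_i^2\le G(\eta,\eta'). \tag{16}$$
If $\hat\eta\le\eta$, then $G(\hat\eta,\eta)\le T(\eta)-T(\hat\eta)$. For every $k\ge1$,
$$\sqrt n\,\|\hat\theta_\alpha-\theta_0\|\le\sqrt{H_{\min(k,p)}T(\eta_k)}+\sqrt n\,A_k+N(\max(\hat\eta,\eta_k)). \tag{17}$$

*Proof:* For $0\le y\le x\le1$ and $1\le\alpha\le2$,
$$(x-y)^2\le x^{\alpha-1}(x-y)\le x^\alpha-y^\alpha .$$
This proves (16). The second claim follows from (15) and the minimality of $\hat\eta$.

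The coefficient of $e_i$ in $\sqrt n(\hat\theta_\alpha-\theta_0)$ is $a_i(\hat\eta)\varepsilon_i-\sqrt n\,b_i(\hat\eta)x_i$. If $\hat\eta>\eta_k$, then (17) follows from the triangle inequality and monotonicity.

Suppose that $\hat\eta\le\eta_k$. For $i>k$, bound the coefficient by $a_i(\eta_k)|\varepsilon_i|+\sqrt n|x_i|$. For $i\le k$, it differs from its value at $\eta_k$ by $(b_i(\eta_k)-b_i(\hat\eta))z_i$. By Cauchy–Schwarz and the first two claims, these differences contribute at most the first term of (17). ∎

For $k<l\le p$, let $Z_l$ be the event that $\mathscr C(\eta)\le\mathscr C(\eta_k)$ for some $\eta\in(\eta_{l-1},\eta_l]$. When $l=p$, replace $\eta_l$ by $\infty$ in this definition and in the bounds that use it.

**Lemma 2:** If $B_k\le1$, then $\Pr(Z_l)\le e^{-J(l-k)+o(l)}$.

*Proof:* On $Z_l$, (13) and (15) give $G(\eta_k,\eta_l)\ge P(l-k)-o(l)$. Write $G(\eta_k,\eta_l)=\sum_iw_iz_i^2$. Then $0\le w_i\le1$, $\sum_iw_i\le l-k+o(l)$ by (12), and $n\sum_iw_ix_i^2\le1$.

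Take $\tau=(1-1/P)/2$. Convexity gives $-\log(1-2\tau w)\le w\log P$ on $[0,1]$. Therefore
$$\log Ee^{\tau G}=\sum_i\Big(-\frac12\log(1-2\tau w_i)+\frac{\tau w_inx_i^2}{1-2\tau w_i}\Big)\le\frac{\log P}2\sum_iw_i+\tau P .$$
Markov's inequality proves the lemma, since $\tau P-\frac12\log P=J$. ∎

For $p=\infty$, $B_k\to0$ as $k\to\infty$. Lemma 2 and the Borel–Cantelli lemma then show that the continuous function $\mathscr C$ attains its minimum almost surely. For finite $p$, the same holds because $\mathscr C$ is eventually increasing.

**Lemma 3:** Suppose that $nx_j^2\le1$. Let $F$ be an event determined by $(z_i)_{i\ne j}$ on which $\hat\eta\ge\eta$, whatever the value of $z_j$. Then, for an absolute constant $c_0>0$,
$$\Pr\big(n\|\hat\theta_\alpha-\theta_0\|^2\ge h_ja_j(\eta)^2\big)\ge c_0\Pr(F).$$

*Proof:* Fix the other coordinates in $F$, and let $t\in[1,2]$. The values $z_j=\pm t$ give the same $\hat\eta$. The two resulting estimates are at distance at least $2a_j(\eta)\sqrt{h_j/n}$, so one of them is at least half that distance from $\theta_0$. The density of $z_j$ on $[-2,2]$ is at least $c_0=e^{-9/2}/\sqrt{2\pi}$. Integrate over $t$. ∎

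### B. Proof of Theorem 1, Part 1

Let $k'=\lceil\log(n/\log n)/(\beta r)\rceil$. By (14), there is an integer $k\ge k'$ with $B_k\le1$ and $k=\log n/(\beta r)+o(\log n)$.

Choose $J'\in(mq,J)$. Hölder's inequality with a sufficiently high moment of $N$, together with (14) and Lemma 2, gives
$$EN(\max(\hat\eta,\eta_k))^{2m}\le e^{mqk+o(k)}+\sum_{k<l\le p}e^{mql-J'(l-k)+o(l)}\le e^{mqk+o(k)}.$$
If $k\ge p$, the same bound follows from $N\le N(\infty)$. Applying (17) at $k'$, we obtain
$$\mathcal R_m(\alpha)^{1/m}\le Ce^{o(\log n)}\Big(\frac{e^{qk'}T(\eta_{k'})}n+e^{-(\beta r-q)k'}+\frac{e^{qk}}n\Big).$$
Here $e^{qk'}$ has order $(n/\log n)^{s/\beta}$. Also, $T(\eta_{k'})$ is $O(\log n)$ for $\alpha>1$ and $O(\log^2n)$ for $\alpha=1$. Both claims follow. ∎

### C. Proof of Theorem 1, Part 2

We give the argument for a general $\beta\in(0,\alpha]$, since it is used again below. Fix $\delta\in(0,1/8)$, and put
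$$k_n=\frac{\log n}{\beta r},\qquad l_n=\lfloor(1-\delta)k_n\rfloor .$$
Suppose that some $i\le k_n$ satisfies
$$nx_i^2\,b_i(\eta_{l_n})^\alpha\ge n^{\delta/8}. \tag{18}$$
Let $F=\{z_i^2\ge nx_i^2/4\}$ and $k=\lceil2k_n\rceil$. For large $n$, (3) gives $b_i(\eta_k)\le b_i(\eta_{l_n})/2$. Hence, on $F$,
$$G(\eta_{l_n},\eta_k)\ge n^{\delta/8}/8>T(\eta_k).$$
By Lemma 1 and the Gaussian tail bound,
$$\hat\eta>\eta_{l_n}\ \text{ on }F,\qquad\Pr(F^c)\le\exp(-n^{\delta/8}/8). \tag{19}$$

Suppose further that $p\ge2k_n$ and $x_j^2\le e^{-\beta rj+o(j)}$. By (3), some $j\in((1+\delta)k_n,(1+2\delta)k_n]$ has $h_j\ge e^{qk_n}$. For large $n$, this index satisfies $nx_j^2\le1$ and $a_j(\eta_{l_n})\ge e^{-4\delta rk_n}$. Lemma 3 gives
$$\Pr\big(\|\hat\theta_\alpha-\theta_0\|^2\ge n^{-1+(s-8\delta)/\beta}\big)\ge c_0/2. \tag{20}$$

In part 2, $\beta=\alpha$. The fixed index $i$ with $x_i\ne0$ satisfies (18) for large $n$, because $b_i(\eta_{l_n})^\alpha\ge cn^{-1+\delta}$. Choosing $\delta$ small in (20) proves the claim. ∎

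### D. Proof of Theorem 1, Part 3

Let $\alpha>1$, and fix $\delta\in(0,1/6)$ with $2(P+\delta)\delta<1$. By Cramér's theorem, $w^{-1}\log\Pr(\chi_w^2\ge xw)\to-J(x)$ for $x>1$. We can therefore fix an integer $w$ such that
$$\Pr\big(\chi_w^2\ge(P+\delta)w\big)\ge e^{-w(J(P+\delta)+\delta)}.$$

Let $C\log n\le k\le p$ with $C$ large. By (3), some $j\in((1-3\delta)k,(1-2\delta)k]$ has $h_j\ge e^{q(1-3\delta)k}$. It also satisfies $nx_j^2\le nLe^{-\nu rk/2}\le1$.

Divide $\{1,\dots,k\}$ into consecutive blocks of length $w$. Discard the block containing $j$ and any incomplete last block. Let $F$ be the event that $\sum z_i^2\ge(P+\delta)w$ in every remaining block. A noncentral chi-square variable is stochastically larger than a central one, so
$$\Pr(F)\ge e^{-k(J(P+\delta)+\delta)}.$$
On $F$, the sum of $z_i^2$ over any $t$ consecutive indices up to $k$ is at least $(P+\delta)(t-3w)$.

Let $1\le l\le(1-\delta)k$. By (11), the weights of $G(\eta_l,\eta_k)$ tend to 1 as $k\to\infty$, uniformly over $l+\delta^3k<i\le k-\delta^3k$. Thus, on $F$,
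$$G(\eta_l,\eta_k)\ge(P+\delta)(k-l-2\delta^3k)-o(k).$$
Take $\eta\in[\eta_{l-1},\eta_l]$, or $\eta\in[0,\eta_1]$ if $l=1$. Then $T(\eta_k)-T(\eta)\le P(k-l)+o(k)$, and (15) yields
$$\mathscr C(\eta)-\mathscr C(\eta_k)\ge\delta^2k\big(1-2(P+\delta)\delta\big)-o(k)>0 .$$
Hence $\hat\eta>\eta_{\lfloor(1-\delta)k\rfloor}$ on $F$, and $a_j\ge1/2$ at this lower bound. Lemma 3 gives
$$\Pr\Big(\|\hat\theta_\alpha-\theta_0\|^2\ge\frac{e^{q(1-3\delta)k}}{4n}\Big)\ge c_0e^{-k(J(P+\delta)+\delta)}. \tag{21}$$
Choose $\delta$ small. Then take $k=p$ if $p$ is finite, and let $k\to\infty$ otherwise. ∎

### E. Proof of Theorem 2

For $\alpha>1$, the derivation of (21) did not use $J<mq$. Letting $k\to\infty$ and then $\delta\to0$ gives the lower bound in (6).

For the upper bound, fix $n$ and an index $k$ with $B_k\le1$. Lemma 2 gives $\Pr(\hat\eta>\eta_l)\le e^{-Jl+o(l)}$ as $l\to\infty$. By (14) and Markov's inequality, for every $u\ge1$,
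$$\Pr\big(N(\eta_l)>e^{(q+\delta)l/2}\big)\le e^{-u\delta l/2+o(l)}.$$
Take $u$ large and apply (17). The upper limit in (6) is then at most $-J/(q+\delta)$. Let $\delta\to0$, and also $P\to\infty$ if $\alpha=1$.

The upper bound in (7) follows from Theorem 1 by letting $\nu\uparrow\gamma$. For the lower bound, use Appendix C with $\beta=\min(\alpha,\gamma)$. It only remains to verify (18).

If $\alpha\le\gamma$, a fixed index with $x_i\ne0$ works for all large $n$. If $\gamma<\alpha$, the definition of $\gamma$ gives infinitely many $i$ with $x_i^2\ge e^{-(1+\delta/8)\gamma ri}$. For each large such $i$, choose $n$ with
$$(1-\delta/2)k_n\le i\le(1-\delta/4)k_n. \tag{22}$$
Then $nx_i^2\ge n^{\delta/8+\delta^2/32}$ and $b_i(\eta_{l_n})\to1$. Hence (18) and (20) hold for infinitely many $n$. Let $\delta\to0$. ∎

### F. Proof of Theorem 3

The estimates used here do not involve $h_i$. Let $\beta=\min(\alpha,\gamma)$, and use $k_n$ and $l_n$ from Appendix C.

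Condition (18) holds for all large $n$. For $\alpha\le\gamma$, this was shown above. For $\gamma<\alpha$, regularity shows that the sum of $nx_i^2$ over the range (22) is $n^{\delta/2+o(1)}$, so one of its $O(\log n)$ terms suffices.

Put $k=\lceil(1+\delta)k_n\rceil$. Then $B_k\le1$ for large $n$, and (12) gives
$$E\|\Phi(\hat\theta(\eta_k)-\theta_0)\|^2=\sum_ia_i(\eta_k)^2+n\sum_ib_i(\eta_k)^2x_i^2=k+o(k). \tag{23}$$
We bound
$$D=\|\Phi(\hat\theta_\alpha-\hat\theta(\eta_k))\|^2=\sum_i\big(b_i(\hat\eta)-b_i(\eta_k)\big)^2z_i^2$$
in three cases.

1) If $\hat\eta\le\eta_{l_n}$, Lemma 1 gives $D\le T(\eta_k)=O(\log^2n)$. By (19), this case contributes $o(1)$ to $ED$.

2) If $\eta_{l_n}<\hat\eta\le\eta_k$ and $\alpha>1$, then $D\le T(\eta_k)-T(\eta_{l_n})=P(k-l_n)+o(k)$. For $\alpha=1$, use $D\le\sum_i(b_i(\eta_{l_n})-b_i(\eta_k))^2z_i^2$ instead. Its mean is at most $k-l_n+o(k)+n\sum_ib_i(\eta_{l_n})^2x_i^2$. The last term tends to zero for small $\delta$, since $\gamma>1$.

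3) If $\hat\eta>\eta_k$, put $k''=\lceil(1+\delta)k\rceil$. By (16),
$$D\le G(\eta_k,\eta_{k''})+\sum_{l>k''}G(\eta_k,\eta_l)\mathbf 1_{Z_l}.$$
The first term has mean at most $\delta k+o(k)$. The mean of the sum tends to zero by Cauchy–Schwarz, Lemma 2 and $\|G(\eta_k,\eta_l)\|_{L^2}=O(l)$.

Thus $ED\le C\delta k_n+o(k_n)$, with $C$ independent of $\delta$. Combining this with (23) and letting $\delta\to0$, the numerator of (8) is $(1+o(1))k_n$.

For the denominator, take $\alpha=2$ in the definition of $k_n$. Equation (23) gives the upper bound $(1+\delta+o(1))k_n$. For $\eta\ge\eta_{l_n}$, the variance is at least $l_n-o(k_n)$. For $\eta<\eta_{l_n}$, the squared bias is at least $n^{\delta/8}$ by (18). The denominator is therefore $(1+o(1))\log n/(r\min(2,\gamma))$. ∎

### G. Proof of Theorem 4

The norm associated with the TC kernel is
$$\|\theta\|_K^2=\sum_k\frac{|g_k-g_{k+1}|^2}{(1-\lambda)\lambda^k}.$$
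With $y_k=g_k\lambda^{-k/2}$, it equals $(1-\lambda)^{-1}\sum_k|y_k-\sqrt\lambda\,y_{k+1}|^2$. It is therefore equivalent to the norm of the Hardy space $\mathcal H^2$ of the disc $|z|<R$. We allow complex coefficients, which does not change the eigenvalues. The functions $v_k=\sqrt{d_k}\,e_k$ form an orthonormal basis for $\|\cdot\|_K$. They are orthogonal for (9), with squared norms $d_k$.

We use three standard facts.

(a) If $\|f\|_K\le C$, Cauchy's estimates bound every derivative of $f$ on the unit circle. The Gagliardo–Nirenberg inequality then gives $\sup_A|f|\le C_\epsilon\|f\|_{L^2(A)}^{1-\epsilon}$ for every $\epsilon\in(0,1)$, where $A$ is $\Gamma$ or the unit circle.

(b) The Kolmogorov $k$-width in $C(\Gamma)$ of the functions analytic and bounded by 1 in $|z|<R$ is $e^{-\mathcal Ek+o(k)}$ [20]; see also [21].

(c) Let $\Pi_k$ be Blaschke products of the disc with $k$ zeros on $\Gamma$, whose normalized counting measures converge weakly to $\mu_*$. Then $-k^{-1}\log|\Pi_k|\to U$ off $\Gamma$. By the principle of descent [19], $\sup_\Gamma|\Pi_k|\le e^{-\mathcal Ek+o(k)}$.

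*Eigenvalues.* The subspace $\Pi_k\mathcal H^2$ has codimension $k$. The min–max principle and (c) give $d_{k+1}\le e^{-2\mathcal Ek+o(k)}$.

Conversely, project a function bounded by 1 onto $v_1,\dots,v_k$. The remainder has $K$-norm at most $C$ and $L^2(\Gamma)$ norm at most $C\sqrt{d_{k+1}}$. By (a), the width in (b) is at most $C_\epsilon d_{k+1}^{(1-\epsilon)/2}$. Hence $\log d_k=-rk+o(k)$.

*Upper bound on $H_k$.* By (a), $\sup_\Gamma|v_k|\le e^{-\mathcal Ek+o(k)}$. Let $u_k$ be the Poisson integral of $\log^+|v_k|$ over $|z|=R$. It is nonnegative and bounded on compact subsets, uniformly in $k$. The function $\log|v_k|-u_k$ is subharmonic and nonpositive. The maximum principle on the disc minus $\Gamma$ gives
$$|v_k(z)|\le e^{-kU(z)+o(k)}, \tag{24}$$
uniformly on compact subsets of the disc.

Since $0<U<\mathcal E$ in the open disc off $\Gamma$, we have $0<q<r$. By (24), $\|v_k\|^2\le e^{-(r-q)k+o(k)}$. As $h_k=\|v_k\|^2/d_k$, this gives $H_k\le e^{qk+o(k)}$.

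*Lower bound on $H_k$.* Write $\Pi_k=\sum_ic_iv_i$. Then $\sum_i|c_i|^2\le C$ and $\sum_id_i|c_i|^2\le e^{-rk+o(k)}$. Apply (c) at a minimizer of $U$ on the unit circle, and then (a). This gives $\|\Pi_k\|\ge e^{-(r-q)k/2-o(k)}$.

With $l=\lceil(1+\delta)k\rceil$, Cauchy–Schwarz gives
$$\|\Pi_k\|\le e^{-rk/2+o(k)}\sqrt{H_l}+C\sum_{i>l}\|v_i\|.$$
The last sum is at most $e^{-(r-q)l/2+o(k)}$ and is negligible. Thus $H_l\ge e^{qk-o(k)}$. Since $H_l$ is increasing and $\delta$ is arbitrary, $\log H_k=qk+o(k)$. This proves Assumption 2.

*The bound (10).* For $|w|=1$, the mean of $g_R(\cdot,w)$ over the unit circle is $\log R$. Hence $\mathcal E-U$ has mean $\mathcal E-\log R$ on the circle. It vanishes on a fraction $\omega_0/\pi$ of the circle, so
$$\frac q2\ge\frac{\mathcal E-\log R}{1-\omega_0/\pi}.$$
Let $\hat\mu_j$ be the Fourier coefficients of $\mu_*$. Expanding the logarithms in $g_R$ gives
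$$\mathcal E-\log R=\sum_{j\ge1}\frac{(1-\lambda^j)|\hat\mu_j|^2}{j}\ge(1-\lambda)\sum_{j\ge1}\frac{|\hat\mu_j|^2}j .$$
The last sum is the logarithmic energy of $\mu_*$. It is at least $-\log\sin(\omega_0/2)$, because $\Gamma$ has logarithmic capacity $\sin(\omega_0/2)$. This proves (10).

*Smoothness.* Since $\varrho<\sqrt\lambda$, we can choose $R'$ with $\max(1,\varrho/\lambda)<R'<R$. The formula for the TC inner product, Cauchy's estimates and (24) give
$$|\langle v_k,\theta_0\rangle_K|\le C\sup_{|z|=R'}|v_k(z)|\le Ce^{-\delta k}$$
for some $\delta>0$. Since $x_k=\sqrt{d_k}\,\langle v_k,\theta_0\rangle_K$, we obtain $\gamma\ge1+2\delta/r>1$. ∎

## References

[1] M. Zhang, T. Chen, and B. Mu, "A family of hyper-parameter estimators for regularized linear system identification," in *Proc. 62nd IEEE Conf. Decision and Control*, 2023.

[2] M. Zhang, T. Chen, and B. Mu, "A family of hyperparameter estimators linking EB and SURE for kernel-based regularization methods," *IEEE Trans. Automatic Control*, 2024.

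[3] G. Pillonetto and G. De Nicolao, "A new kernel-based approach for linear system identification," *Automatica*, vol. 46, pp. 81–93, 2010.

[4] T. Chen, H. Ohlsson, and L. Ljung, "On the estimation of transfer functions, regularizations and Gaussian processes—revisited," *Automatica*, vol. 48, pp. 1525–1535, 2012.

[5] G. Pillonetto and A. Chiuso, "Tuning complexity in regularized kernel-based regression and linear system identification: The robustness of the marginal likelihood estimator," *Automatica*, vol. 58, pp. 106–117, 2015.

[6] B. Mu, T. Chen, and L. Ljung, "On asymptotic properties of hyperparameter estimators for kernel-based regularization methods," *Automatica*, vol. 94, pp. 381–395, 2018.

[7] Y. Ju, T. Chen, B. Mu, and L. Ljung, "On the influence of ill-conditioned regression matrix on hyper-parameter estimators for kernel-based regularization methods," in *Proc. 59th IEEE Conf. Decision and Control*, 2020, pp. 300–305.

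[8] Y. Ju, B. Wahlberg, and H. Hjalmarsson, "Excess mean squared error of empirical Bayes estimators," arXiv:2503.11863, 2025.

[9] S. C. Kou and B. Efron, "Smoothers and the $C_p$, generalized maximum likelihood, and extended exponential criteria: A geometric approach," *J. Amer. Statist. Assoc.*, vol. 97, 2002.

[10] S. C. Kou, "On the efficiency of selection criteria in spline regression," *Probab. Theory Related Fields*, vol. 127, 2003.

[11] G. Wahba, "A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem," *Ann. Statist.*, vol. 13, 1985.

[12] B. Szabó, A. W. van der Vaart, and J. H. van Zanten, "Empirical Bayes scaling of Gaussian priors in the white noise model," *Electron. J. Statist.*, vol. 7, 2013.

[13] H. Li and F. Werner, "Empirical risk minimization as parameter choice rule for general linear regularization methods," arXiv:1703.07809, 2017.

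[14] F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette, and F. Wübbeling, "Risk estimators for choosing regularization parameters in ill-posed problems—properties and limitations," arXiv:1701.04970, 2017.

[15] R. Shibata, "Selection of the order of an autoregressive model by Akaike's information criterion," *Biometrika*, vol. 63, 1976.

[16] M. Woodroofe, "On model selection and the arc sine laws," *Ann. Statist.*, vol. 10, 1982.

[17] A. B. Tsybakov, "On the best rate of adaptive estimation in some inverse problems," *C. R. Acad. Sci. Paris, Sér. I*, vol. 330, 2000.

[18] Y. Golubev, "On universal oracle inequalities related to high-dimensional linear models," *Ann. Statist.*, vol. 38, pp. 2751–2780, 2010.

[19] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[20] H. Widom, "Rational approximation and $n$-dimensional diameter," *J. Approx. Theory*, vol. 5, 1972.

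[21] S. D. Fisher and C. A. Micchelli, "The $n$-width of sets of analytic functions," *Duke Math. J.*, vol. 47, 1980.
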